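# Lower Bounds for Influence Estimation Indexes under Adaptive Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An index of reverse-reachability sketches estimates the influence spread of a seed set within an additive error of $\epsilon n$, and Ohsaka *et al.* showed that it keeps its accuracy through any number of graph updates. That guarantee concerns operations fixed in advance. We study what it costs to extend it to a user who chooses each query after seeing the earlier answers.

We prove that for every $\delta>0$ there is a constant $\epsilon>0$ with the following property. For $\mathrm{polylog}(n)\le T\le\min\{n,(m/n)^2\}$, every index that answers $T$ adaptive queries on graphs with $n$ vertices and $m$ edges either stores $nT^{1/2-\delta}$ bits or makes more than $m/(n\sqrt T)$ probes per query to the graph, which is stored separately. The bound is unconditional and places no restriction on the design of the index. Known methods use $\tilde O(n\sqrt T)$ bits and no probes, so the exponent $1/2$ is optimal. Queries fixed in advance need only $O(n\log T)$ bits.

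On dense evolving networks, it follows that an index of size $\tilde O(n)$ needs $\tilde\Omega(n)$ time per operation on a workload that takes polylogarithmic time when fixed in advance. For indexes that read only a short header and the records of the seeds, as that of Ohsaka *et al.* does, the size bound holds even on graphs with at most $n$ edges, for $\mathrm{polylog}(n)\le T\le n^{2/3}$.

## 1. INTRODUCTION

Simulating a diffusion process on a large network is expensive, so it is natural to simulate once and store the outcome in an index. Ohsaka, Akiba, Yoshida, and Kawarabayashi [21] developed this idea for evolving networks. They keep the random sketches of Borgs *et al.* [5], repair them when the graph changes, and reuse them for every query. Their central theorem is *non-degeneracy*: after any sequence of updates, the index has the same distribution as one built from scratch. Its accuracy therefore does not decline with age.

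The theorem treats the operations as independent of the random choices in the index. In the intended applications, they need not be. A marketer who compares seed sets will keep the ones that score well and try variations of them. Later queries then depend on the sketches that are used to answer them. We call such queries *adaptive*, and we ask whether any index of comparable size and speed remains accurate under them.

### 1.1 Index size

For a fixed error parameter, $O(\log T)$ sketches answer $T$ queries chosen in advance. Results on adaptive data analysis show that $\tilde O(\sqrt T)$ sketches, with added noise, answer $T$ adaptive queries (Section 3.3).

The known attacks on sampling do not show that this growth is necessary. An index is built with full knowledge of the graph. It can store anything it likes, and it can learn from the queries that it receives.

### 1.2 Access to the graph

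An index for an evolving network also has the graph at hand, since it needs the graph to process updates. It could defend itself by checking a few edges at query time or by gradually replacing old sketches. A lower bound for this setting must allow for these defenses, so we let the index probe the graph and count its probes.

### 1.3 Our solution

We use inclusion–exclusion to express parities of reachability bits through seed-set queries. A small index cannot predict these parities for most of the network, so they conceal a fingerprinting attack from it. An information-theoretic argument shows that a limited number of probes does not lift the concealment.

Our results are as follows. Each holds for a sufficiently small constant $\epsilon$, which depends on $\delta$ where $\delta$ appears.

- **Arbitrary indexes.** For $\mathrm{polylog}(n)\le\mu\le\min\{\sqrt T,\sqrt n,m/n\}$, an index that answers $T$ adaptive queries needs $n\mu^{1-\delta}$ bits or more than $m/(n\mu)$ probes per query on average (Theorem 5.8). For $\mu=\sqrt T$, this matches the known upper bound on size up to a factor $T^{\delta}\mathrm{polylog}(n)$.
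- **Evolving networks.** On dense graphs under adaptive updates, an index of size $\tilde O(n)$ needs $\tilde\Omega(n)$ probes per operation. This holds for estimating the spread of one vertex, and for finding a vertex whose spread is within $\epsilon n$ of the maximum (Theorem 6.1).
- **Local indexes.** Suppose that a query reads only a short header and the records of its seeds. Then $nT^{1/2-\delta}$ bits are needed on graphs with at most $n$ edges, for $\mathrm{polylog}(n)\le T\le n^{2/3}$ (Theorem 6.2). Hence no change to the records or the estimator of [21] makes that index withstand more than polylogarithmically many adaptive queries at its present size.

Section 2 reviews earlier work, and Section 3 defines the model and gives the upper bounds. Section 4 describes the construction, which Section 5 analyzes. Section 6 contains the two extensions, and Section 7 lists what remains open.

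## 2. RELATED WORK

### 2.1 Influence analysis

Kempe *et al.* [19] formulated influence maximization, and Borgs *et al.* [5] introduced reverse influence sampling. Nearly linear running time for every seed budget was obtained recently [23, 26]. Cohen *et al.* [7] built influence oracles from per-vertex sketches, and Ohsaka *et al.* [21] gave a fully dynamic index.

Peng [22] proved under SETH that fully dynamic influence maximization needs $n^{1-o(1)}$ amortized time. His hard update sequences are fixed in advance. Ours are easy when fixed in advance, and their difficulty comes from feedback alone.

### 2.2 Adaptive queries

For $T$ adaptive statistical queries, $\tilde O(\sqrt T)$ samples suffice [2, 11]. Fingerprinting codes [25] show that this is necessary for efficient mechanisms or high-dimensional data [16, 24]. The same overhead makes streaming and dynamic estimation algorithms robust [3, 17]. Attacks on cardinality estimation are known for particular classes of sketches, such as composable and linear ones [1, 8, 14].

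Three results that apply to general algorithms are closest to ours:

- Kaplan *et al.* [18] separate adaptive from oblivious streaming, using a problem designed for that purpose.
- Dinur *et al.* [10] prove a $\sqrt T$ space overhead for general statistical queries. They assume one-way functions and an efficient mechanism with no further access to the distribution.
- Beimel *et al.* [3] separate running times for a specially designed estimation problem in the random oracle model.

For natural graph problems, separations are known for search tasks, both in streams [6] and, conditionally, in dynamic graphs [4]. To our knowledge, no earlier lower bound measures the cost of adaptivity for arbitrary influence indexes, with or without access to the graph.

We use several existing ideas. Hiding a fingerprinting code behind pads comes from [16, 24]. Drawing pads from a string too long to store goes back to Maurer [20] and is used in [10, 18]. The partition in Lemma 5.7 is that of [9, 13], and Lemma 5.5 is in the spirit of communication bounds for estimating correlations [15].

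Two difficulties are specific to our setting. First, a seed set applies the same test to every target, so we cannot extract each pad with its own random seed as in [10]. Second, the index can look up parts of the pads while it answers a query.

## 3. PRELIMINARIES

### 3.1 Notations

We write $[k]=\{1,\dots,k\}$. Logarithms and entropies $H(\cdot)$ are in base 2, and $I(\cdot\,;\cdot)$ is mutual information. The notations $\tilde O$ and $\tilde\Omega$ hide polylogarithmic factors.

A random sign with mean $b$ has entropy between $1-b^2$ and $1-b^2/2$. By subadditivity, a random vector $W\in\{\pm1\}^k$ satisfies

$$\sum_{i}(\mathbb E W_i)^2\le 2\,(k-H(W)).\tag{1}$$

### 3.2 Problem definition

Let $G=(V,E,p)$ be a directed graph with $n$ vertices and at most $m$ edges. In the independent cascade model, each edge $e$ is live independently with probability $p_e$. The spread $\sigma(S)$ is the expected number of vertices reachable from $S$ through live edges [19].

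An *index of size $s$* keeps $s$ bits of memory between operations. It has free access to a private random tape, and its initial memory is an arbitrary function of $G$ and the tape. During an operation, it may compute without limit, rewrite its memory, and probe the graph.

A *probe* returns an in- or out-degree, the $j$-th in- or out-neighbor of a vertex in order of identifiers, or the presence and probability of an edge. The graph does not count toward $s$, as in the systematic model of data structures [12].

PROBLEM 1 (ADAPTIVE INFLUENCE ESTIMATION). *An analyst who knows $G$ submits up to $T$ seed sets, choosing each after seeing the earlier answers. The index is $(\epsilon,T)$-robust if, for every graph and analyst, with probability at least $2/3$ all of its answers are within $\epsilon n$ of the true spreads.*

The analyst sees only the answers, and not the memory, the tape, or the probes. Since $\sigma(S)\le n$, our lower bounds also apply to relative error $\epsilon$.

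### 3.3 Upper bounds from sketching

A sketch consists of a uniformly random target, a random choice of live edges, and the set of vertices that reach the target [5, 21]. Store $\tau$ such sets as bit vectors, and take the edge coins from the tape. This uses $O(n\tau)$ bits. The fraction of sketches that meet $S$ has mean $\sigma(S)/n$, and it is computed in $O(\tau|S|)$ time without probes. By Hoeffding's inequality, $\tau=O(\epsilon^{-2}\log 2T)$ suffices for $T$ queries fixed in advance.

THEOREM 3.1. [2] *There is $\tau=\tilde O(\sqrt T/\epsilon^2)$ with the following property. Given $\tau$ independent samples from any distribution, empirical means with suitable added noise estimate the expectations of $T$ adaptively chosen $[0,1]$-valued functions, all within $\epsilon$, with probability at least $2/3$.*

Whether $S$ reaches the target is such a function of the target and the edge coins. Hence there is an $(\epsilon,T)$-robust index of size $\tilde O(n\sqrt T/\epsilon^2)$ whose queries make no probes.

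## 4. PROPOSED CONSTRUCTION

We first define a game on a random matrix and a strategy for the analyst. We then realize the game by influence queries.

### 4.1 The parity game

Fix integers $2\le c\le N$ and $M$, and put

$$R=2^{24}N^2,\qquad \lambda=(N/R)^{1/c},\qquad \Delta=\lambda^2M/8 .$$

Let $A\in\{\pm1\}^{N\times M}$ be uniformly random, with rows $A_1,\dots,A_N$. For $U=(u_1,\dots,u_c)\in[M]^c$, the *pad* of row $i$ is $\chi_i(U)=\prod_{j=1}^cA_{iu_j}$.

A *responder* has private coins, independent of $A$ and of the analyst's coins. It receives an advice string $Z$ of fixed length, which is an arbitrary function of $A$ and its own coins. In each of $R$ rounds, the analyst, who knows $A$, sends $U\in[M]^c$ and $w\in\{-1,0,1\}^N$. The responder returns $a\in[-1,1]$. The answer is *correct* if it is within $1/64$ of

$$\nu(U,w)=\frac1N\sum_{i=1}^N w_i\chi_i(U).$$

The responder remembers everything it sees, and it may read $\kappa$ entries of $A$ over the whole game. It *wins* if all $R$ answers are correct.

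### 4.2 The analyst

The analyst correlates $w$ with the pads and measures how much each row contributes to the answer. It then reduces the correlation on the rows that contribute, by online gradient descent [27] over

$$\mathcal D=\Big\{\theta\in[0,1]^N:\ \sum_i\theta_i\ge N/2\Big\}.$$

Algorithm 1 gives the details, with $\omega(\beta)=\min\{\beta,\tfrac12-\beta\}$.

**Algorithm 1** The analyst.

1. Declare each position of $A$ *open* independently with probability $1-\frac1{4c}$. Let $O$ be the set of open positions, and set $\theta_1=(1,\dots,1)$.
2. For $t=1,\dots,R$:
   1. Draw $U_t\in[M]^c$ and $\beta_t\in[0,\frac12]$ uniformly. Let $K_t$ be the set of rows whose positions in all columns of $U_t$ are open.
   2. Put each $i\in K_t$ into $L_t$ independently with probability $\beta_t\theta_{t,i}$.
   3. Set $w_i=\chi_i(U_t)$ for $i\in L_t$. Let $w_i$ be an independent uniform sign for $i\in K_t\setminus L_t$, and set $w_i=0$ for $i\notin K_t$.
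   4. Send $(U_t,w)$ and receive $a_t$.
   5. Set $g_{t,i}=\dfrac{\omega(\beta_t)}{1-\beta_t\theta_{t,i}}\,a_t\,w_i\,\chi_i(U_t)$ for $i\in K_t\setminus L_t$, and $g_{t,i}=0$ otherwise.
   6. Let $\theta_{t+1}$ be the Euclidean projection of $\theta_t-g_t/\sqrt R$ onto $\mathcal D$.

The *coins of round $t$* are $U_t$, $\beta_t$, $N$ uniform thresholds that determine $L_t$, and $N$ uniform signs. The fraction in the definition of $g_{t,i}$ is at most $1/2$, so $|g_{t,i}|\le1/2$.

The set $O$ addresses the first difficulty in Section 2.2. By storing the product of each column, a responder would know $\prod_i\chi_i(U)$ for every $U$. Leaving some rows out of each round makes such long relations useless.

### 4.3 The hard networks

Let $n\le m\le n^2$ and $\epsilon=2^{-11}3^{-c}$. Assume that $c\le N\le\epsilon m/n$, and put

$$M=\lfloor n/8\rfloor,\qquad d=\lfloor \epsilon m/(nN)\rfloor,\qquad B=\lfloor n/(2N)\rfloor .$$

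Draw $J\in[d]^{N\times M}$ uniformly and independently of $A$. Define the bit $\xi_{iuj}$ to be 1 exactly when $A_{iu}=-1$ and $J_{iu}=j$. The graph $G(A,J)$ has the following parts, and all of its edges have probability 1.

- For each row $i$, there is a vertex $y_i$ with edges to $B-1$ private leaves.
- For each $(i,j)\in[N]\times[d]$, there are twin vertices $f_{ij},f'_{ij}$ and an edge $f_{ij}\to y_i$.
- For each column $u$, there are twin vertices $v_u,v'_u$. If $\xi_{iuj}=1$, we add $v_u\to f_{ij}$ and $v'_u\to f'_{ij}$. Otherwise, we add $v_u\to f'_{ij}$ and $v'_u\to f_{ij}$.

This uses $2M+2Nd+NB\le n$ vertices and at most $2MNd+Nd+NB\le m$ edges. The remaining vertices are isolated. By construction, $v_u$ reaches $y_i$ exactly when $A_{iu}=-1$.

All degrees are independent of $(A,J)$. We give twins consecutive identifiers, so each position in an adjacency list depends on at most one bit. Thus **every probe can be answered from a single bit $\xi_{iuj}$, whose indices are determined by the probe.**

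### 4.4 Supporting parity queries

LEMMA 4.1. *A correct answer to $(U,w)$ can be computed from estimates, each within $\epsilon n$, of the spreads of $2^{c+1}$ seed sets. These sets depend only on $(U,w)$ and have at most $N+c$ vertices each.*

PROOF. Let $z_{iu}=(1+A_{iu})/2$, which indicates that $v_u$ does not reach $y_i$. For $\Gamma\subseteq[c]$ and $b\in\{\pm1\}$, let

$$S_{\Gamma,b}=\{v_{u_j}:j\in\Gamma\}\cup\{y_i:w_i\ne b\}.$$

The fraction of the vertices $y_i$ that this set does not reach is

$$\phi_{\Gamma,b}=\frac1N\sum_{i:\,w_i=b}\ \prod_{j\in\Gamma}z_{iu_j}.$$

The spread of $S_{\Gamma,b}$ exceeds $NB(1-\phi_{\Gamma,b})$ by at most $c+2Nd\le3\epsilon n$. Since $NB\ge n/4$, an estimate of the spread gives $\phi_{\Gamma,b}$ within $16\epsilon$. Expanding $\chi_i(U)=\prod_j(2z_{iu_j}-1)$ gives

$$\nu(U,w)=\sum_{\Gamma\subseteq[c]}(-1)^{c-|\Gamma|}\,2^{|\Gamma|}\,(\phi_{\Gamma,1}-\phi_{\Gamma,-1}).$$

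The total error is at most $32\cdot3^c\epsilon=1/64$, and clipping to $[-1,1]$ does not increase it. □

An *episode* is one run of Algorithm 1 against an index, with each round translated by Lemma 4.1. It consists of $T_0=2^{c+1}R$ influence queries.

## 5. THEORETICAL ANALYSIS

### 5.1 Lower bound for the parity game

Throughout this subsection, we assume

$$\Delta\ge4R,\qquad |Z|\le\frac{\Delta N}{256c},\qquad \kappa\le\frac{N^2}{\log(2NMR)}.\tag{2}$$

We fix the responder's coins, so it is deterministic and $Z$ is a function of $A$.

Let $Y_i$ be the values of the open entries outside row $i$. Let $\rho_i$ be $2^M$ times the conditional probability of the actual value of $A_i$ given $(O,Z,Y_i)$. We call row $i$ *exposed* if $\rho_i>2^\Delta$, and we write $X$ for the set of exposed rows. This set is a function of $(A,O)$.

Let $\mathcal E$ be the event that $|X|\le N/2$ and that at least a $1-\frac1{2c}$ fraction of every row is open. Let $\alpha_t$ indicate that $\mathcal E$ holds and that the first $t-1$ answers are correct.

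We will show that correct answers force the scores $\langle g_t,\theta_t\rangle$ to be large, whereas the unexposed rows earn little score. Gradient descent makes these two facts incompatible.

LEMMA 5.1. $\Pr[\mathcal E]\ge7/8$.

PROOF. Order the positions of $A$ row by row. For a position $e$, let $S_e$ consist of the positions other than $e$ that are open or precede $e$. Put $\psi_e=\mathbb E_O\,I(A_e;Z\mid A_{S_e})$. The set $S_e$ is independent of whether $e$ is open, so the chain rule gives

$$|Z|\ \ge\ \mathbb E_O\,I(A;Z\mid A_O)\ =\ \mathbb E_O\sum_{e\notin O}I(A_e;Z\mid A_{S_e})\ =\ \frac1{4c}\sum_e\psi_e .$$

For $e\notin S$, the quantity $I(A_e;Z\mid A_S)=1-H(A_e\mid Z,A_S)$ is nondecreasing in $S$. Applying the chain rule along row $i$, we obtain

$$\mathbb E\log\rho_i=I(A_i;Z\mid O,Y_i)\le\sum_{e\text{ in row }i}\psi_e .$$

The negative part of $\log\rho_i$ has expectation at most $\max_{0<x\le1}x\log(1/x)<1$. Markov's inequality and (2) therefore give

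$$\mathbb E|X|\le\frac{4c|Z|+N}{\Delta}\le\frac N{32},$$

and hence $\Pr[|X|>N/2]\le1/16$.

By the Chernoff bound, some row has too few open positions with probability at most $Ne^{-M/(12c)}$. This is below $1/16$, because $M\ge32R$ and $c\le N$. □

The next lemma is a form of the fingerprinting lemma [24, 25].

LEMMA 5.2. $\displaystyle \mathbb E\sum_t\alpha_t\langle g_t,\theta_t\rangle\ \ge\ \frac R{64}\Pr[\mathcal E\text{ holds and the responder wins}]-2.$

PROOF. Condition on $A$, $O$, the coins of the earlier rounds, and $U_t$, and drop the subscript $t$. The answer $a$ is now a function of $w\in\{\pm1\}^K$. Let $\partial_ia$ be half the difference between its values at $w_i=1$ and at $w_i=-1$.

Given $\beta$, the signs $w_i$ are independent with means $\beta\theta_i\chi_i$. Thus the polynomial $\varphi(\beta)=\mathbb E[a\mid\beta]$ satisfies

$$\varphi'(\beta)=\sum_{i\in K}\theta_i\chi_i\,\mathbb E[\partial_ia\mid\beta].$$

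For $i\in K$, we also have $\mathbb E[\mathbf 1_{i\notin L}\,a\,w_i\mid\beta]=(1-\beta\theta_i)\,\mathbb E[\partial_ia\mid\beta]$. It follows that $\mathbb E[\langle g,\theta\rangle\mid\beta]=\omega(\beta)\varphi'(\beta)$. As $\omega$ vanishes at $0$ and $1/2$, integration by parts gives

$$\mathbb E\langle g,\theta\rangle=\mathbb E\big[\mathrm{sgn}(\beta-\tfrac14)\,a\big].$$

Next, $\mathbb E[\nu\mid\beta]=\frac\beta N\sum_{i\in K}\theta_i$ and $\mathbb E[\mathrm{sgn}(\beta-\frac14)\beta]=\frac18$. Now average over $U$. On $\mathcal E$, each row lies in $K$ with probability at least $(1-\frac1{2c})^c\ge\frac12$. Since $\sum_i\theta_i\ge N/2$, we get $\mathbb E[\mathrm{sgn}(\beta-\frac14)\nu]\ge\frac1{32}$. Writing $\nu_t$ for the true value in round $t$, we conclude that

$$\mathbb E[\alpha_t\langle g_t,\theta_t\rangle]\ge\tfrac1{32}\mathbb E\alpha_t-\mathbb E\big[\alpha_t|a_t-\nu_t|\big].$$

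At most one round with $\alpha_t=1$ has an incorrect answer, so $\sum_t\alpha_t|a_t-\nu_t|\le\frac1{64}\sum_t\alpha_t+2$. Finally, $\sum_t\alpha_t=R$ when $\mathcal E$ holds and the responder wins. □

We now turn to the unexposed rows. Let $\pi_t$ be the list of positions read in round $t$, together with their values. Let $\mathcal F_t$ consist of $O$, $Z$, $X$, and, for each round $j<t$, its coins, its pads $(\chi_i(U_j))_{i\in K_j}$, and $\pi_j$. Then $\mathcal F_t$ determines all earlier queries and answers, as well as $\theta_t$ and $\alpha_t$. Define

$$\mathcal G_t=\big(\mathcal F_t,\,U_t,\,\beta_t,\,L_t,\,(\chi_i(U_t))_{i\in L_t}\big),\qquad P_t=K_t\setminus(L_t\cup X),$$

$$D_t=\mathbb E|P_t|-H\big((\chi_i(U_t))_{i\in P_t}\mid\mathcal G_t\big).$$

The quantity $D_t$ measures how far the pads on $P_t$ are from being jointly uniform.

LEMMA 5.3. $\sum_tD_t\le2N^2$.

PROOF. Fix $t$, and let $b_i(U)=\mathbb E[\chi_i(U)\mid\mathcal F_t,Y_i]$. Expand the entropy in $D_t$ by the chain rule. In the term for $i\in P_t$, the current pads on which we condition belong to other rows of $K_t$. They are products of entries of $Y_i$, so conditioning on $Y_i$ instead can only lower that term. Moreover, $(U_t,\beta_t,L_t)$ is independent of $A$ given $(\mathcal F_t,Y_i)$. Hence

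$$D_t\le\sum_i\mathbb E\big[\mathbf 1_{i\notin X}\,b_i(U_t)^2\big].\tag{3}$$

Fix $i$. Let $\mathcal C$ consist of $(O,Z,Y_i)$ and the coins of the rounds before $t$. Conditioning on $(\mathcal F_t,Y_i)$ is the same as conditioning on $(\mathcal C,W)$, where $W$ consists of $X$, the pads of row $i$ recorded in $\mathcal F_t$, and $\pi_1,\dots,\pi_{t-1}$.

Given $\mathcal C$ and those pads, the earlier rounds can be replayed from the at most $\kappa$ values that were read. Thus, given $\mathcal C$, the variable $W$ takes at most $2^{N+R+\kappa}\le2^{3R}$ values. Except with probability $2^{-R}$, its value has conditional probability at least $2^{-4R}$.

Consider such a value with $i\notin X$. Every value of $A_i$ that is compatible with it has probability at most $2^{\Delta-M}$ given $\mathcal C$, because the row is unexposed and the coins are independent of $(A,O)$. Given $(\mathcal C,W)$, every value of $A_i$ therefore has probability at most $2^{4R+\Delta-M}\le2^{2\Delta-M}$.

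Let $x$ and $x'$ be independent samples from this conditional distribution. By Hoeffding's inequality for the uniform distribution,

$$\Pr\big[|\langle x,x'\rangle|>\lambda M\big]\le2^{2\Delta}\cdot2e^{-\lambda^2M/2}=2^{2\Delta+1}e^{-4\Delta}\le2^{-\Delta}.$$

The columns of $U$ are independent and uniform, so

$$\mathbb E_U\,b_i(U)^2=\mathbb E\big[(\langle x,x'\rangle/M)^c\big]\le\lambda^c+2^{-\Delta}.$$

Each term of (3) is thus at most $N/R+2^{-\Delta}+2^{-R}\le2N/R$. Summing over $i$ and $t$ completes the proof. □

LEMMA 5.4. *Let $h_t=H(\pi_t)$. Then $\sum_th_t\le2N^2$.*

PROOF. Let $\ell_t$ be the number of reads in round $t$. Gibbs' inequality, applied with the distribution $\ell\mapsto(1-1/R)R^{-\ell}$, gives $H(\ell_t)\le\mathbb E\ell_t\cdot\log R+2/R$. Each read has at most $2NM$ outcomes, so $h_t\le\mathbb E\ell_t\cdot\log(2NMR)+2/R$. By (2), the sum is at most $N^2+2\le2N^2$. □

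LEMMA 5.5. $\displaystyle\mathbb E\sum_t\alpha_t\sum_{i\notin X}g_{t,i}\le3N\sqrt R.$

PROOF. Fix $t$ and condition on $\mathcal G_t$. The signs $(w_i)_{i\in K_t\setminus L_t}$ are uniform and independent of $A$, and the rest of the query is fixed.

The event $\pi_t=\pi$ is the intersection of two events. The first is that $A$ has the values listed in $\pi$. The second is that the responder, given $w$ and supplied with those values, reads exactly the listed positions. The first depends only on $A$, and the second only on $w$. Hence $A$ and $w$ remain independent given $(\mathcal G_t,\pi_t)$, and $a_t$ is then a function of $w$. Consequently,

$$\mathbb E[a_tw_i\chi_i(U_t)\mid\mathcal G_t,\pi_t]=\bar\chi_i\,\bar w_i,$$

where $\bar\chi_i=\mathbb E[\chi_i(U_t)\mid\mathcal G_t,\pi_t]$ and $\bar w_i=\mathbb E[a_tw_i\mid\mathcal G_t,\pi_t]$.

Conditioning on $\pi_t$ lowers entropy by at most $h_t$. By (1),

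$$\mathbb E\sum_{i\in P_t}\bar\chi_i^2\le2(D_t+h_t).$$

To bound the other factor, use a fresh coin to round $a_t$ to a sign $\hat a$ with mean $a_t$. Replacing $a_t$ by $\hat a$ does not change $\bar w_i$. By Jensen's inequality and (1),

$$\mathbb E\sum_{i\in P_t}\bar w_i^2\le\mathbb E\sum_{i\in P_t}\big(\mathbb E[w_i\mid\mathcal G_t,\pi_t,\hat a]\big)^2\le2(h_t+1).$$

The factor $\alpha_t\,\omega(\beta_t)/(1-\beta_t\theta_{t,i})$ is determined by $\mathcal G_t$ and lies in $[0,\frac12]$. The Cauchy–Schwarz inequality therefore gives

$$\mathbb E\Big[\alpha_t\sum_{i\notin X}g_{t,i}\Big]\le\frac12\,\mathbb E\sum_{i\in P_t}|\bar\chi_i\bar w_i|\le\sqrt{(D_t+h_t)(h_t+1)}.$$

Sum over $t$ and apply Cauchy–Schwarz again. By Lemmas 5.3 and 5.4, the total is at most $\sqrt{4N^2(2N^2+R)}\le3N\sqrt R$. □

THEOREM 5.6. *Under (2), every responder wins against Algorithm 1 with probability at most $1/4$.*

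PROOF. For every $\theta\in\mathcal D$, projection does not increase the distance to $\theta$. Thus

$$\|\theta_{t+1}-\theta\|^2\le\|\theta_t-\theta\|^2-\frac2{\sqrt R}\langle g_t,\theta_t-\theta\rangle+\frac N{4R}.$$

Since $\|\theta_1-\theta\|^2\le N$, the sum of $\langle g_t,\theta_t-\theta\rangle$ over any prefix of the rounds is at most $N\sqrt R$.

The rounds with $\alpha_t=1$ form a prefix, and on $\mathcal E$ the indicator vector of $[N]\setminus X$ belongs to $\mathcal D$. So in every execution,

$$\sum_t\alpha_t\langle g_t,\theta_t\rangle\le\sum_t\alpha_t\sum_{i\notin X}g_{t,i}+N\sqrt R .$$

Taking expectations and using Lemmas 5.2 and 5.5, we obtain

$$\Pr[\mathcal E\text{ holds and the responder wins}]\le\frac{64\,(4N\sqrt R+2)}R\le\frac18 .$$

Lemma 5.1 adds at most $1/8$. The bound holds for every value of the responder's coins, and hence on average over them. □

### 5.2 Lower bound for indexes

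Fix $\delta\in(0,1)$. For a parameter $\mu$, put

$$c=\lceil6/\delta\rceil,\qquad\epsilon=2^{-11}3^{-c},\qquad N=\lfloor\mu^{1-2/c}\rfloor.\tag{4}$$

In this subsection, we assume

$$n\le m\le n^2,\qquad(\log n)^c\le\mu\le\min\{\sqrt T,\sqrt n,m/n\}.\tag{5}$$

Hidden constants depend only on $\delta$, and $n$ is sufficiently large in terms of $\delta$. We use the networks of Section 4.3 and set

$$\kappa=\lfloor N^2/\log(2NMR)\rfloor,\qquad Q=\lfloor\kappa d/11\rfloor .$$

Since $\mu^{2/c}\ge\log^2n$, we have $c\le N\le\epsilon m/n$, $N+c\le\mu$, and $T_0\le T$. We also have $N^{2+2/c}\le\mu^{2-2/c}=o(n)$, which implies $\Delta\ge4R$. Finally,

$$\Delta N=\Omega(n\mu^{1-4/c}),\qquad \frac Q{T_0}=\Omega\Big(\frac d{\log n}\Big)=\Omega\Big(\frac{m\log n}{n\mu}\Big).\tag{6}$$

To learn an entry $A_{iu}$ from the graph, an index must search among $d$ bits. Its memory could contain hints about where to search. The next lemma accounts for these hints.

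LEMMA 5.7. *Suppose that an index begins an episode with $s\le n\mu^{1-\delta}$ bits of memory. Let this memory be any function of $(A,J)$ and of auxiliary randomness, including the tape, that is independent of $(A,J)$ and of the analyst's coins for the episode. Then, with probability at least $2/3$, the index errs by more than $\epsilon n$ or makes more than $Q$ probes during the episode.*

PROOF. *Partitioning the values of $J$.* Fix $A$ and the auxiliary randomness. Group the values of $J$ by the memory that they produce, and split each group as follows.

While the unassigned remainder of the group has at least $2^{-s-7}d^{NM}$ elements, choose a largest set $F$ of positions such that some value of $J_F$ is shared by at least a $(2/d)^{|F|}$ fraction of the remainder. The empty set qualifies, so $F$ exists. The matrices in the remainder with that value of $J_F$ form a new *part*.

The part has at most $d^{NM-|F|}$ elements, which implies $|F|\le s+7$. By the maximality of $F$, a uniform element of the part takes prescribed values on any $\kappa$ positions outside $F$ with probability at most $(2/d)^\kappa$.

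Over all groups, at most a $2^{-7}$ fraction of the matrices remain unassigned. For these, set $F=\emptyset$.

*Building a responder.* The responder's coins are $J$ and the auxiliary randomness. Its advice consists of the memory of the index, the set $F$, and the values $A_F$. The advice has length $O(n\mu^{1-6/c}\log n)$, so (2) holds by (6).

The responder simulates the index and answers by Lemma 4.1. When a probe requires $\xi_{iuj}$ with $j\ne J_{iu}$, the bit is 0. When $j=J_{iu}$, the responder needs $A_{iu}$. It reads this entry unless $(i,u)\in F$ or it has read the entry before. We call a probe that causes a read a *discovery*. If more than $\kappa$ reads are needed, the responder answers 0 from then on.

*Counting discoveries.* Fix $A$, the auxiliary randomness, the analyst's coins, and a part. Then $J$ is uniform in the part, while the initial memory and $J_F$ are fixed.

Suppose we are told which probes, by their positions in the sequence, are the first $\kappa$ discoveries. We can then replay the episode up to the last of them without knowing $J$. A discovery at $\xi_{iuj}$ tells us that $J_{iu}=j$. Any other probe concerns a position whose value of $J$ we already know, or else its bit is 0.

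Each choice of these $\kappa$ probes therefore prescribes $J$ on $\kappa$ distinct positions outside $F$. The probability of at least $\kappa$ discoveries among the first $Q$ probes is at most

$$\binom Q\kappa\Big(\frac2d\Big)^\kappa\le\Big(\frac{2eQ}{\kappa d}\Big)^\kappa\le2^{-\kappa}.$$

If the index is accurate and makes fewer than $\kappa$ discoveries, the responder wins. By Theorem 5.6, the index is accurate and makes at most $Q$ probes with probability at most $\frac14+2^{-7}+2^{-\kappa}\le\frac13$. □

THEOREM 5.8. *Fix $\delta\in(0,1)$, let $c$ and $\epsilon$ be as in (4), and let $n$ be sufficiently large. Under (5), every $(\epsilon,T)$-robust index for graphs with $n$ vertices and at most $m$ edges satisfies one of the following.*

1. *Its size exceeds $n\mu^{1-\delta}$ bits.*
2. *For some graph and analyst, it makes more than $T\cdot m/(n\mu)$ probes in expectation while answering the queries.*

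*This holds even for acyclic graphs with all probabilities equal to 1 and seed sets of size at most $\mu$.*

PROOF. Suppose that the size is at most $n\mu^{1-\delta}$. Draw $G(A,J)$ and run $\lfloor T/T_0\rfloor$ episodes with independent coins. At the start of each episode, the memory is a function of $(A,J)$, the tape, and the coins of the earlier episodes. Thus Lemma 5.7 applies to every episode.

The index errs with probability at most $1/3$, so each episode makes more than $Q$ probes with probability at least $1/3$. By (6), the expected total is at least

$$\lfloor T/T_0\rfloor\,\frac Q3=\Omega\Big(\frac{Tm\log n}{n\mu}\Big)>\frac{Tm}{n\mu}.$$

Some fixed graph attains this expectation. □

Taking $\mu=\sqrt T$ gives the bound in the abstract. The theorem also allows $T$ to be arbitrarily large, so it covers indexes that rebuild themselves periodically and amortize the cost.

## 6. EXTENSIONS

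### 6.1 Evolving networks

The feedback can enter entirely through graph updates, with queries of the simplest kind.

THEOREM 6.1. *There is an absolute constant $\epsilon'>0$ such that the following holds for every constant $b\ge0$, all large $n$, and all $T$ above a polylogarithmic threshold depending on $b$. Consider an index of size $n\log^bn$ that supports edge additions, edge deletions, and one of these queries:*

1. *estimate the spread of a given vertex within $\epsilon'n$;*
2. *return a vertex whose spread is within $\epsilon'n$ of the maximum.*

*Suppose that it is correct throughout every adaptive sequence of at most $T$ operations with probability at least $2/3$. Then some initial graph and some such sequence force $\tilde\Omega(Tn)$ probes in expectation, where the hidden factor is polylogarithmic in $n$. The updates change only the out-edges of two vertices that have no in-edges.*

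PROOF. Take $\delta=1/2$ in (4), so $c=12$. Put $\epsilon'=\epsilon/16$, $n'=\lfloor n/4\rfloor$, and $\mu=(\log n)^{\max\{12,\,2b+2\}}$. We turn the given index into a robust index for an arbitrary graph $G$ on $n'$ vertices.

Add to $G$ a separate directed path on $n'$ vertices, and two vertices $r,r'$ that both have edges to $2n'-2$ new leaves. Pad with isolated vertices. All new edges have probability 1, and the new vertices receive the largest identifiers. A probe to this graph can be simulated with $O(1)$ probes to $G$.

To estimate $\sigma(S)$, add edges from $r$ to $S$. The spread of $r$ is then $2n'-1+\sigma(S)$, so one query of the first kind suffices.

For the second kind, an edge from $r'$ into the path gives $r'$ spread $2n'-1+j$, for any desired $j\in[n']$. Every vertex other than $r$ and $r'$ has spread at most $n'$, so a valid answer is one of these two. The answer $r$ implies $\sigma(S)\ge j-\epsilon'n$, and the answer $r'$ implies $\sigma(S)\le j+\epsilon'n$. Binary search on $j$ finds $\sigma(S)$ within $\epsilon'n+1\le\epsilon n'$.

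In both cases, we delete the temporary edges afterwards. A query with at most $\mu$ seeds takes $O(\mu)$ operations. If $T\ge\mu^4$, we can therefore answer $\Omega(T/\mu)\ge\mu^2$ such queries, using fewer than $n'\sqrt\mu$ bits. Theorem 5.8 with $m=n'^2$ gives $\Omega(Tn/\mu^2)$ probes. □

If these operations are fixed in advance and $T$ is polynomial in $n$, then $O(\log n)$ sketches process each of them in polylogarithmic time with $O(n\log n)$ bits. Only the sketch memberships of $r$ and $r'$ change, and they can be recomputed from the at most $\mu$ temporary edges. On this workload, feedback thus raises the time per operation from polylogarithmic to $\tilde\Omega(n)$.

### 6.2 Local indexes on sparse networks

Theorem 5.8 concerns indexes that are smaller than the graph. The index of [21] may be larger, since its weight budget is $\Theta(\epsilon^{-3}(n+m)\log n)$. However, its estimation procedure reads only the number of sketches and, for each seed, the list of sketches containing that seed.

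We call an index *local* if it consists of a header of at most $\sqrt n$ bits and one record per vertex, and a query reads only the header and the records of its seeds. The header and the records may be arbitrary functions of the graph and the tape. The estimator is also arbitrary, and it may remember everything it has seen at no cost.

THEOREM 6.2. *Fix $\delta\in(0,1)$, let $c$ and $\epsilon$ be as in (4), and let $n$ be sufficiently large. Suppose that $(\log n)^{2c}\le T\le n^{2/3}$. Every $(\epsilon,T)$-robust local index for graphs with $n$ vertices and at most $n$ edges has records of total length greater than $nT^{(1-\delta)/2}$ in the worst case.*

PROOF. Put $\mu=\sqrt T$, take $N$ from (4), and let $M=\lfloor n/(8N)\rfloor$ and $B=\lfloor n/(2N)\rfloor$. Since $N^{3+2/c}\le\mu^{3-4/c}=o(n)$, we have $\Delta\ge4R$ and $M\ge N$.

Create the vertices $y_i$ and their leaves as before. For each column $u$, create a vertex $v_u$ with an edge to $y_i$ whenever $A_{iu}=-1$. An *alias* of a vertex is a new vertex with a single edge leading to it. Give each $v_u$ exactly $N$ aliases, and give each $y_i$ exactly $M$ aliases. All probabilities are 1. There are at most $n$ edges, and we pad the vertex set to size $n$.

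Choose $j\in[N]$ and $j'\in[M]$ uniformly. Run one episode, replacing every seed $v_u$ by its $j$-th alias and every seed $y_i$ by its $j'$-th alias. Apart from the vertices $y_i$ and their leaves, a query activates at most $N+2c\le3\epsilon n$ vertices. Hence the proof of Lemma 4.1 still applies.

Suppose that the records always have total length at most $s=n\mu^{1-\delta}$. The records of the $M+N$ selected aliases have expected total length at most $s/N$. With probability at least $15/16$, their length is at most $16s/N$.

Define a responder whose coins are $j$, $j'$, and the tape. Its advice is the header together with the selected records, in a self-delimiting encoding. If the records exceed $16s/N$ bits, the advice instead tells it to answer 0. The responder makes no reads, and its advice has length

$$O(\sqrt n+M+N+s/N)=o(nN^{-2/c})=o(\Delta N).$$

Thus (2) holds. By Theorem 5.6, the index is accurate throughout the episode with probability at most $\frac14+\frac1{16}<\frac23$, a contradiction. □

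On these graphs, and for any fixed precision parameter, the lists of [21] occupy $O(n\log^2n)$ bits. Taking $\delta=1/2$ shows that no estimator based on the lists of the seeds is robust beyond polylogarithmically many adaptive queries. This is consistent with the non-degeneracy theorem of [21], and it shows that the independence assumed there cannot be dropped.

## 7. CONCLUSIONS

We showed that the exponent in the $\sqrt T$ size overhead for adaptive influence estimation is optimal as the constant error parameter tends to zero, for $\mathrm{polylog}(n)\le T\le\min\{n,(m/n)^2\}$. The bound applies to every index that makes at most $m/(n\sqrt T)$ probes per query. For local indexes and $\mathrm{polylog}(n)\le T\le n^{2/3}$, it holds on sparse graphs as well.

Four questions remain open:

- Our proof needs $\epsilon=2^{-O(1/\delta)}$. We do not know the exact exponent for one fixed value of $\epsilon$.
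- Rebuilding $\tilde O(\mu)$ sketches after every $\mu^2$ queries costs $\tilde O(m/\mu)$ probes per query. This is about $n$ times our lower bound on probes.
- Our theorems do not cover an index that is both larger than the graph and non-local.
- For influence maximization, we treat only a single seed with small additive error. The ratio $1-1/e-\epsilon$ would need a different construction.
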